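# A pruned Moore-Bellman-Ford algorithm and the tight complexity of the general single-source shortest path problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many evaluations of a path functional are needed to solve Cheng's general single-source shortest path problem (GSSSP) on a graph with $n$ vertices and $m$ roads. Cheng's extended Moore-Bellman-Ford algorithm uses up to $mn$ evaluations and requires a conservative, order-preserving functional. Firstly, assuming only that the functional is conservative and semi-order-preserving, we give a deterministic algorithm that finds a shortest path arborescence of a simple graph with at most $(n^3-n)/6$ evaluations. Secondly, under the same assumption, we give a randomized algorithm that uses at most $m(n+3)/4$ evaluations in expectation. Thirdly, we show that $(n^3-n)/6$ is the exact optimum for deterministic algorithms that extend paths road by road, and is optimal up to $O(n^2)$ for all deterministic algorithms. Fourthly, we prove that every algorithm, even a randomized one that may err, needs $\Omega(mn)$ evaluations for all $2n\le m\le n(n-1)$. The complexity of GSSSP is therefore $\Theta(mn)$ at every density, and the recent almost-linear algorithm for negative weights has no counterpart for path functionals. Finally, we give some examples.

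## 1 Introduction

In many path problems the cost of a path is not a sum of weights. Risks, battery levels and rounded exchange rates are examples. It is natural to ask which shortest path algorithms survive for such costs, and whether the surviving ones can be made faster.

Cheng [4] (2017) formulated the problem GSSSP, in which the cost is a path functional $f$ whose value on any path can be obtained in time $M(n)$. Theorem 2 of [4] states that an extended Dijkstra algorithm (EDA) solves it in $M(n)O(n^2)$ time if $f$ is non-decreasing and semi-order-preserving (SOP). Theorem 3 of [4] states that an extended Moore-Bellman-Ford algorithm (EMBFA) solves it in $M(n)O(mn)$ time if $f$ is conservative and order-preserving (OP). Related conditions for correctness were studied by Lengauer and Theune [15] (1991), Sobrinho [16] (2005) and Ciesielski et al. [6] (2018). In particular, the use of non-strict monotonicity to justify an iteration of Bellman-Ford type is familiar from algebraic path problems.

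For additive weights both classical bounds have since been beaten. Duan et al. [8, 9] (2025, 2026) improved on Dijkstra's algorithm for sparse directed graphs. Fineman [11] (2024) broke the bound $O(mn)$ for real weights of either sign, and Hair et al. [12] (2026) reached randomized time $m^{1+o(1)}$.

Among algorithms that only relax edges, the best bounds known to us are the following. Yen [18] (1970) introduced alternating sweeps, which need at most $mn/2+m$ relaxations, and fewer than $n^3/4$ on simple graphs; see [3]. Bannister and Eppstein [3] (2012) lowered these numbers to $mn/3+m$ and $n^3/6$ in expectation by ordering the vertices at random.

The known lower bounds restrict the algorithm or change the problem. Eppstein [10] (2023) treated non-adaptive relaxation sequences. He proved the bound $(n^3-n)/6$ for deterministic ones on complete graphs, which Hu and Kozma [13] (2024) sharpened. For general graphs he proved $\Omega(mn/\log n)$, and $\Omega(mn)$ when $m\ge n^{1+\varepsilon}$. He asked about adaptive algorithms and about the logarithmic gap. Atalig et al. [2] (2024) proved $\Omega(n^3)$ on complete graphs for adaptive relaxation algorithms with certain simple tests. Kociumaka and Polak [14] (2022) gave a conditional bound for paths with a limited number of edges.

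The present work strengthens Theorem 3 of [4] and makes it tight.

1. The hypothesis OP is weakened to SOP, and the number of evaluations on simple graphs falls to $\binom{n+1}{3}$, deterministically (Theorem 1). Even for additive weights, we know the constant $1/6$ previously only for a randomized algorithm.
2. With randomization, $m(n+3)/4$ evaluations suffice on every graph (Theorem 2). This improves the bound $mn/3+m$ of [3].
3. The number $\binom{n+1}{3}$ is optimal (Theorem 3).
4. At every density, $\Omega(mn)$ evaluations are necessary under the hypotheses of EMBFA (Theorem 4). The algorithm may be adaptive and randomized, evaluate arbitrary paths, and compute freely with their values. No logarithm is lost on sparse graphs.

Our lower bounds use non-additive functionals, as they must in view of [12]. They answer Eppstein's two questions for GSSSP, and not in his additive setting.

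Section 2 collects the notation and two tools, and Section 3 states the problem. Section 4 describes the algorithms. Section 5 proves the upper and lower bounds. Examples follow in Section 6 and open questions in Section 7.

## 2 Preliminaries

### 2.1 Conceptual framework

We keep the terminology of [4]. Let $G=(V,R)$ be a finite directed graph without loops. Its arcs are called *roads*, and an undirected edge counts as two opposite roads. Put $n=|V|\ge2$ and $m=|R|$. The graph is *simple* if no two roads have the same tail and the same head. We fix a source $s$ and assume that every vertex is reachable from it.

A *path* starts at $s$ and may repeat vertices. It is *cycle-free* if it does not. The trivial path is $(s,s)$, and $t(P)$ is the terminal vertex of $P$. If the road $e$ leaves $t(P)$, then $P+e$ is a *son* of $P$ and $P$ is its *father*. We write $P\preceq P'$ if $P$ is a prefix of $P'$, and $P\prec P'$ if it is a proper prefix.

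A *path functional* is a real function $f$ on all paths with $f((s,s))=0$. Put $m_f(v)=\inf\{f(P):t(P)=v\}$. A path $P$ is *shortest* if $f(P)=m_f(t(P))$. Finally, $[k]=\{1,\dots,k\}$.

### 2.2 Basic definitions

**Definition 1** ([4]). Let $P,P'$ range over paths with a common terminal, and let $e$ range over the roads leaving it.

(i) $f$ is *SOP* if $f(P)\le f(P')$ implies $f(P+e)\le f(P'+e)$.

(ii) $f$ is *weak order-preserving* (WOP) if $f(P)<f(P')$ implies $f(P+e)<f(P'+e)$.

(iii) $f$ is *OP* if it is both SOP and WOP.

(iv) $f$ is *conservative* if $P\prec P'$ implies $f(P)\le f(P')$. It has *no non-positive cycle* if this inequality is always strict.

A functional that is non-decreasing along every path is conservative. So the inputs of EDA and of EMBFA are all conservative and SOP.

The next notion is used to build hard instances.

**Definition 2.** Let $\mathcal U$ be a nonempty set of cycle-free paths that is closed under taking prefixes, and let the sons in $\mathcal U$ of each member be linearly ordered. Write $\lhd$ for the resulting depth-first order: a member precedes its sons, and all extensions of an earlier son precede a later son. A *rival* of $X\in\mathcal U$ is a member $X'$ with $X\lhd X'$ and $t(X')=t(X)$. The *spine* consists of the members that are preceded only by their own prefixes.

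We call $\mathcal U$ a *ranked system* if it carries labels $\lambda:\mathcal U\to\{0,\dots,B-1\}$ such that $\lambda((s,s))=0$, and $\lambda(X)<\lambda(X')$ whenever $X'$ is a rival of $X$. Its *induced functional* $f$ is defined on all paths of $G$, together with an auxiliary function $g$, by $f((s,s))=g((s,s))=0$ and

$$g(P+e)=\min\big(\{B\}\cup\{\lambda(X+e): X,\ X+e\in\mathcal U,\ \lambda(X)\ge g(P)\}\big),\tag{1}$$

$$f(P+e)=g(P+e)+\frac{f(P)}{B+1}.\tag{2}$$

### 2.3 Basic propositions

**Proposition 1.** Let $f$ be induced by a ranked system $\mathcal U$.

(i) $f$ is OP and has no non-positive cycle.

(ii) Each member of the spine is the unique shortest path to its terminal.

(iii) Let $U$ be the longest prefix of a path $P$ that lies in $\mathcal U$. Suppose that $\mathcal Z\subseteq\mathcal U$ contains the rivals of $U$, and contains the rivals and the sons in $\mathcal U$ of each of its own members. Then $f(P)$ can be computed from $P$, $B$, the labelled prefixes of $U$, and the labelled set $\mathcal Z$.

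**Proof.** Members are cycle-free, so a rival $X'$ of $X$ does not extend $X$. It therefore follows every extension of $X$. In particular $X'+e$ is a rival of $X+e$ when both are members. By (1) and induction, $g=\lambda$ on $\mathcal U$.

If $g(P)=B$, then $g=B$ on all extensions of $P$. If $g(P)<B$, there is a unique member $\langle P\rangle$ with terminal $t(P)$ and label $g(P)$. When $g(P+e)<B$, formula (1) gives

$$\langle P+e\rangle=X+e,\quad\text{where $X$ is $\langle P\rangle$ or a rival of $\langle P\rangle$.}\tag{3}$$

Hence $\langle P\rangle\lhd\langle P+e\rangle$. By (2) and induction, $0\le f<B+1$ and $\lfloor f\rfloor=g$.

(i) If $t(P)=t(P')$ and $f(P)\le f(P')$, then $g(P)\le g(P')$, and so $g(P+e)\le g(P'+e)$. Now (2) shows that $f$ is SOP and WOP.

Let $P\prec P'$ have the same terminal. If $g(P')<B$, then $\langle P'\rangle$ is a rival of $\langle P\rangle$, so $g(P)<g(P')$. This inequality also holds if $g(P)<B=g(P')$. In both cases $f(P)<f(P')$. If $g(P)=B$, each further road replaces a value $\xi<B+1$ by $B+\xi/(B+1)>\xi$, and again $f(P)<f(P')$.

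(ii) Let $Q$ be on the spine, and suppose that $P\ne Q$, $t(P)=t(Q)$ and $g(P)\le g(Q)$. Then $\langle P\rangle=Q$, so $P\notin\mathcal U$. Let $U$ be the longest prefix of $P$ in $\mathcal U$ and $e$ the next road. By (3), $\langle U+e\rangle=X+e$ for a rival $X$ of $U$. Thus $U\lhd X\lhd Q$, and $Q$ has two prefixes with the same terminal. This is impossible. So every other path to $t(Q)$ has a larger value of $g$, and hence of $f$.

(iii) For the first road $e$ after $U$ we have $U+e\notin\mathcal U$, so each $X$ occurring in (1) is a rival of $U$. By (3) and induction, all $X$ and $X+e$ occurring in (1) at this road or a later one lie in $\mathcal Z$. For these roads we may therefore replace $\mathcal U$ by $\mathcal Z$ in (1). $\square$

**Proposition 2.** A key is chosen uniformly from $K$ cells. A fixed list of distinct cells is tried in order, until the key is found or the list ends. Then the expected number of trials is at least $(K+1)/2$ times the probability of success.

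**Proof.** For a list of length $u\le K$, the probability is $u/K$. The expectation is
$$\sum_{l=1}^u\frac{K-l+1}{K}=\frac uK\Big(K-\frac{u-1}{2}\Big)\ge\frac uK\cdot\frac{K+1}{2}.\qquad\square$$

## 3 Problem

**Definition 3.** The problem GSSSP asks for a shortest path to each vertex, together with its value. An algorithm knows $G$ and $s$, and learns about $f$ only through *evaluations*: it names any path $P$ and receives the real number $f(P)$. The algorithm is *incremental* if it evaluates a path only when the father of that path is trivial or has already been evaluated.

We require that every nontrivial path in the output has been evaluated. Any algorithm can meet this requirement with at most $n-1$ further evaluations. EDA, EMBFA and both algorithms below are incremental.

**Remark 1.** Of the two halves of OP we keep SOP, and the other choice would not work. Take a chain of $k$ diamonds, so that $n=3k+1$ and $2^k$ paths reach the last vertex. Give one of them the value $-1$, and give every other path of the graph the value $0$. This functional is conservative and WOP, and finding the special path takes $\Omega(2^k)$ evaluations.

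## 4 Algorithms

The first algorithm combines the alternating sweeps of Yen [18] with the subtree disassembly of Tarjan [17]; see also [5]. It never evaluates a road that leads to an ancestor. It also lets a removed vertex return on a tie, which is needed when $f$ is only SOP.

**Pruned Sweep Algorithm (PSA)**

**Input:** $G$, $s$, and a conservative SOP functional $f$.

**Output:** a path $P[v]$ and its value $D[v]$ for each $v\in V$.

**Process:**

1. Number the vertices with $s$ first. Set $C\leftarrow\{s\}$, $P[s]\leftarrow(s,s)$, $D[s]\leftarrow0$, $\sigma[s]\leftarrow0$, and $D[v]\leftarrow+\infty$ for $v\ne s$.

2. For $p=1,\dots,n-1$, perform *sweep* $p$. Visit the vertices in increasing order if $p$ is odd, and in decreasing order if $p$ is even. If the visited vertex $u$ has $u\in C$ and $\sigma[u]\ge p-1$, *scan* it. That is, for each road $e=(u,v)$ such that $v$ comes after $u$ in this sweep and does not lie on $P[u]$:

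   (1) Evaluate $\xi=f(P[u]+e)$.

   (2) If $\xi<D[v]$, or if $\xi=D[v]$ and $v\notin C$, *assign* $v$ as follows. Remove from $C$ each $w\ne v$ whose path $P[w]$ contains $v$. Then put $v$ in $C$ and set $P[v]\leftarrow P[u]+e$, $D[v]\leftarrow\xi$, $\sigma[v]\leftarrow p$.

3. Output all $P[v]$ and $D[v]$.

The second algorithm randomizes the schedule, as in [3], but scans vertices of large out-degree less often. Its periods follow the square-root rule known from broadcast scheduling [1].

**Random Offset Algorithm (ROA)**

**Input** and **Output:** as for PSA.

**Process:**

1. Initialize $P$ and $D$ as in PSA, and mark $s$. Let $\omega_v$ be the square root of the out-degree of $v$. For each $v$ with $\omega_v>0$, choose $\theta_v$ uniformly and independently in $(0,\omega_v]$. The *turns* of $v$ are the times $\theta_v+j\omega_v$, $j=0,1,\dots$.

2. Go through the turns in order of time, while some vertex of positive out-degree is marked. At a turn of a marked vertex $u$, *scan* it: unmark $u$, and evaluate $\xi=f(P[u]+e)$ for each road $e=(u,v)$ with $v\ne s$. Whenever $\xi<D[v]$, set $P[v]\leftarrow P[u]+e$ and $D[v]\leftarrow\xi$, and mark $v$.

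3. Output all $P[v]$ and $D[v]$.

## 5 Analysis of algorithms

### 5.1 Upper bounds

**Theorem 1.** Let $f$ be conservative and SOP.

(i) The paths output by PSA are shortest paths, and they form a spanning arborescence rooted at $s$.

(ii) PSA evaluates only cycle-free paths and makes at most $m\lfloor n/2\rfloor$ evaluations.

(iii) If $G$ is simple, PSA makes at most $\binom{n+1}{3}=(n^3-n)/6$ evaluations.

(iv) Apart from the evaluations, PSA takes $O(mn)$ time and $O(m)$ space.

**Proof.** We establish four claims.

(a) *At all times the paths $P[v]$, $v\in C$, are the paths of an arborescence on $C$ rooted at $s$. Along each of its roads, $\sigma$ increases by $0$ or $1$. No $D[v]$ ever increases, and no $\sigma[v]$ ever decreases.*

When $v$ is assigned during the scan of $u$, the proper descendants of $v$ are removed. The vertex $u$ is not among them, since $v$ is not on $P[u]$. Then $v$ becomes a leaf below $u$, with $\sigma[v]=p$ and $\sigma[u]\in\{p-1,p\}$. The claim follows by induction.

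(b) *The roads evaluated in the $l$-th scan of sweep $p$ have at most $n-p+1-l$ different heads.*

Let $u$ be the scanned vertex. As $\sigma[u]\ge p-1$, claim (a) shows that $P[u]$ contains at least $p-1$ vertices with $\sigma\le p-2$. The $l$ vertices scanned so far in this sweep have $\sigma\ge p-1$, so they are different from those. None of these $p-1+l$ vertices is an admissible head.

The same argument shows that sweeps $n$ and $n+1$, if performed, would evaluate nothing. We may thus suppose that they are performed.

(c) *If $u\in C$ at the end and $v$ is not on the final path $P[u]$, then for each road $e=(u,v)$ the path $P[u]+e$ was evaluated after the last assignment of $u$.*

The source is scanned in sweep 1, where all other vertices come after it. Let $u\ne s$ be last assigned in sweep $p$. It stays in $C$ from then on, and its visit in sweep $p$ is still to come. So it is scanned in sweeps $p$ and $p+1$, once in each direction.

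(d) *At the end $C=V$.*

Suppose that some vertex has been in $C$ but is missing at the end. Choose such a vertex $v$ whose last removal is latest, and subject to this, with the fewest roads in $P[v]$. Write $P[v]=Q+e$ with $e=(u,v)$. Just before that removal, $Q$ was the path of $u$, and in the same step $u$ was either assigned or removed.

By the choice of $v$, the vertex $u$ is in $C$ at the end. So its last assignment occurred in that step or later. Its final path satisfies $f(P[u])\le f(Q)$, and it avoids $v$ by (a). By (c), $P[u]+e$ was evaluated after the last removal of $v$. By SOP its value was at most $f(Q+e)=D[v]$. Hence $v$ was put back, a contradiction.

Thus $C$ finally contains every vertex with finite $D$. By (c) no road leaves $C$, which proves (d).

At the end, every road $e=(u,v)$ satisfies $D[v]\le f(P[u]+e)$. This follows from (c) if $v$ is not on $P[u]$, and from (a) and conservativeness if it is. Now $D[t(P)]\le f(P)$ holds for every path $P$, by induction on its length. Indeed, if $t(P)=u$ and $f(P[u])\le f(P)$, then SOP gives
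$$D[v]\le f(P[u]+e)\le f(P+e).$$
Together with (a) and (d), this proves (i).

Each evaluated path is a path of the arborescence followed by a vertex not on it. Each road is used only in sweeps of one parity. This proves (ii). If $G$ is simple, (b) bounds the cost of sweep $p$ by $\binom{n-p+1}{2}$. The sum over $p\ge1$ is $\binom{n+1}{3}$, which proves (iii).

For (iv), store the paths by parent pointers. Keep the Euler tour of the arborescence in a list that supports insertion, deletion and comparison of positions in constant amortized time [7]. Two comparisons decide whether $v$ lies on $P[u]$. Each removal is charged to the preceding assignment of the removed vertex. The total is $O(n^2+mn)=O(mn)$. $\square$

**Theorem 2.** Let $f$ be conservative and SOP. Then ROA outputs shortest paths, and its expected number of evaluations is at most $m(n+3)/4$.

**Proof.** Almost surely no two turns coincide. We may let the turns continue forever, since nothing changes after the algorithm stops. Fix a shortest path arborescence, which exists by Theorem 1. Put $\tau(s)=0$. If $u$ is the parent of $v$, let $\tau(v)$ be the first turn of $u$ after $\tau(u)$.

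We claim that $D[v]=m_f(v)$ from time $\tau(v)$ on. This holds for $s$. If it holds for the parent $u$ of $v$, then $u$ is scanned with a shortest path no later than $\tau(v)$. By SOP, extending this path by the tree road gives a shortest path to $v$. The claim follows. After $\tau(v)$ the vertex $v$ is scanned at most once more, so ROA stops with the correct output.

For a fixed time $\tau$, the expected number of turns of $v$ up to $\tau$ is $\tau/\omega_v$, and the expected wait for its next turn is $\omega_v/2$. The time $\tau(v)$ depends only on the offsets of the proper ancestors $u$ of $v$. Therefore $\mathbb E\,\tau(v)=\frac12\sum_u\omega_u$, and the expected number of scans of $v$ is at most $1+\mathbb E\,\tau(v)/\omega_v$. Each scan costs at most $\omega_v^2$ evaluations. With sums over unordered pairs of distinct vertices, the expected total is at most
$$m+\frac12\sum_{\{u,v\}}\omega_u\omega_v\le m+\frac14\sum_{\{u,v\}}(\omega_u^2+\omega_v^2)=m+\frac{(n-1)m}{4}.\qquad\square$$

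### 5.2 The exact bound for complete graphs

The next proof uses the adversary of [10] and [2], which fixes two vertices at a time. Proposition 1 allows it to withstand algorithms that see the values of arbitrary paths.

**Theorem 3.** Suppose that a deterministic algorithm solves GSSSP on the complete directed graph with $n$ vertices for all OP functionals with no non-positive cycle.

(i) If it is incremental, it makes at least $\binom{n+1}{3}$ evaluations in the worst case.

(ii) In any case it makes at least $\binom{n+1}{3}-n^2/4-n/2$ evaluations in the worst case.

**Proof.** Put $J=\lfloor(n-1)/2\rfloor$, $x_0=s$, $Q_0=(s,s)$ and $Y_0=V\setminus\{s\}$. An instance is specified by choosing, for $0\le j<J$, an ordered pair $(u_{j+1},x_{j+1})$ of distinct vertices of $Y_j$. Set
$$Q_{j+1}=Q_j+(x_j,u_{j+1})+(u_{j+1},x_{j+1}),\qquad Y_{j+1}=Y_j\setminus\{u_{j+1},x_{j+1}\}.$$

Let $\mathcal U$ consist of all $Q_j$ and all $Q_j+(x_j,y)$ with $y\in Y_j$, for $0\le j\le J$. Its longest member $H$ is a Hamiltonian path. Order the sons so that $H$ is on the spine. Of two members with the same terminal, the longer then comes first. So we obtain a ranked system with $B=n$ by giving a member with $l\ge1$ roads the label $n-l$. We use its induced functional.

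In *stage* $j<J$ the adversary has fixed the first $j$ pairs. A path *tests* a pair $(u,v)$ of distinct vertices of $Y_j$ if it begins with $Q_j+(x_j,u)+(u,v)$.

Suppose that $P$ is evaluated and that some pair is still untested afterwards. Consider all instances that have the $j$ fixed pairs and whose next pair is untested. In all of them $P$ has the same longest prefix in $\mathcal U$, and this prefix has at most $2j+1$ roads. Proposition 1(iii) applies with
$$\mathcal Z=\{Q_i+(x_i,y): i<j,\ y\in Y_i\setminus\{u_{i+1}\}\}.$$
So $f(P)$ is the same in all these instances, and the adversary returns this value.

If instead $P$ tests the last untested pair, the adversary fixes that pair and handles $P$ again in stage $j+1$. In stage $J$ the instance is completely fixed. All answers are consistent with every instance that remains possible.

By Proposition 1(ii), the algorithm has to evaluate $H$. It therefore completes every stage, testing all $|Y_j|(|Y_j|-1)$ pairs in stage $j$.

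An incremental algorithm must then evaluate all the paths $Q_j+(x_j,u)+(u,v)$ and their $|Y_j|$ fathers. If $|Y_J|=1$, it evaluates $H$ in addition. Since $k^2=\binom{k+1}{2}+\binom k2$, the total is at least
$$\sum_{j=0}^J|Y_j|^2=(n-1)^2+(n-3)^2+\cdots=\binom{n+1}{3}.$$
For a general algorithm we subtract $\sum_j|Y_j|\le n^2/4$, and at most $J$ more for evaluations shared by consecutive stages. $\square$

### 5.3 The bound for all densities

**Theorem 4.** There is an absolute constant $c>0$ with the following property. For all $n,m$ with $2n\le m\le n(n-1)$, there is a simple graph with $n$ vertices and $m$ roads on which GSSSP is hard in this sense: if a randomized algorithm succeeds with probability at least $2/3$ for each OP functional with no non-positive cycle, then for one such functional it makes at least $cmn$ evaluations in expectation.

The instance consists of nested searches. A search has $k$ rays, each made of $r$ consecutive smaller searches, and its exit is hidden uniformly among the $kr$ positions. Finding the exit requires about $kr/2$ smaller searches, while the path to the exit passes through only about $r/2$ of them. So the cost per vertex used grows by a factor close to $k$, which is also the factor by which the graph grows. The losses will be summable over the levels, so that their number may be unbounded. We make no attempt to optimize $c$.

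**The graph.** Put $z_i=2^{i+3}$. Take integers $d\ge2^{36}$, $h\ge1$ and $1\le\mu<z_{h+1}^5$. Let $k_0=r_0=q_0=d$. Let $k_i=z_i^5$ for $1\le i<h$, and $k_h=\mu z_h^5$. For $1\le i\le h$ define the integers
$$r_i=z_i^3,\qquad b_i=\Big(1+\frac2{z_i}\Big)k_i,\qquad q_i=\frac{2k_i}{r_i}\Big(1-\frac2{z_i}\Big)q_{i-1}.$$
Put $\kappa=k_1\cdots k_h$. We have $q_0\ge256z_1^7$ and $q_i/q_{i-1}\ge2^7$. Hence, for $i\ge1$ in the relevant range,
$$q_{i-1}\ge256z_i^7\ge r_i,\qquad r_{i+1}\le\frac{k_i}{z_i},\qquad\sum_{i\ge1}\frac2{z_i}\le\frac14.\tag{4}$$

Take a rooted tree whose root has level $h$, in which each node of level $i\ge1$ has $b_i$ children of level $i-1$. Give each node $x$ of level $i$ its own ordered *bag* $V_x$ of $7q_i$ vertices. Join two vertices in both directions if their bags belong to a node and its child, or if they share a bag of level $0$. Call this graph $G_0$, and let $s$ be the first vertex of the root bag.

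**Lemma 1.** For an absolute constant $A\ge1$, the graph $G_0$ has at most $A\kappa d$ vertices and at most $A\kappa d^2$ roads.

**Proof.** Let $N_i$ be the number of nodes of level $i$. Then $N_0\le2\kappa$ by (4), and $N_i\le N_{i-1}/k_i$. Thus $N_iq_i\le(2/r_i)N_{i-1}q_{i-1}$, and the number of vertices is $O(\kappa d)$.

The bags of level $0$ contain at most $49N_0d^2$ roads. For $1\le j<h$ we have $N_jq_j^2\le(4/z_j)N_{j-1}q_{j-1}^2$. For $1\le i\le h$ we have $q_i\le64z_i^7q_{i-1}$. So the number of roads between levels $i-1$ and $i$ is
$$98N_{i-1}q_{i-1}q_i\le98N_0d^2\cdot64z_i^7\prod_{1\le j<i}\frac4{z_j}.$$
The sum over $i$ converges by the ratio test. $\square$

**The phases.** There are $q_h$ *phases* of level $h$. The *cells* of a phase $\phi$ of level $i$ are the pairs $(a,j)\in[k_i]\times[r_i]$. If $i\ge1$, each cell has its own *subphase* $\phi(a,j)$ of level $i-1$. Subphases, their subphases and so on are said to be *inside* $\phi$. Every phase receives a *key* $(a^*,j^*)$, chosen uniformly and independently among its cells.

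We build a set $\mathcal U$ by running phases. A phase of level $i$ is run at a node $x$ of level $i$. It has a *start* path and creates some extensions of it, one of which is its *end*. Both start and end terminate in $V_x$. We use the following terms.

- A phase is *completed on* a path $W$ if its end is a prefix of $W$.
- The *age* of $x$ on $W$ is the number of phases run at $x$ and completed on $W$.
- A node of level $i$ is *exhausted* on $W$ if its age is at least $q_i$, or if $i\ge1$ and more than $k_i/z_i$ of its children are exhausted.
- To *move $W$ into $x$* is to append the road to the first vertex of $V_x$ that is not on $W$.

The run of $\phi$ at $x$ from the start $W$ is as follows.

*Level $0$.* Let $v_1,\dots,v_d,w_1,\dots,w_d$ be the first $2d$ vertices of $V_x$ not on $W$. Create $W+(t(W),v_a)$ for each $a\in[d]$. Create the end $W+(t(W),v_{a^*})+(v_{a^*},w_{j^*})$.

*Level $i\ge1$.* Let $y_1,\dots,y_{k_i}$ be the first $k_i$ children of $x$ that are not exhausted on $W$. For each $a$, create the *entry* $W_{a,0}$ by moving $W$ into $y_a$. Then, for $j=1,\dots,r_i$, run $\phi(a,j)$ at $y_a$ from $W_{a,j-1}$, and call its end $W_{a,j}$. These $r_i$ runs form a *ray*. Create the end of $\phi$ by moving $W_{a^*,j^*}$ into $x$.

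Starting from $(s,s)$, run the phases of level $h$ at the root, each from the end of the previous one, until the root is exhausted. We regard this sequence as a ray too. Let $H$ be its last end, and let $\mathcal U$ consist of $(s,s)$ and all created paths. No path is created twice.

Order the sons of each member as follows. A son that moves into the parent node comes first. Next comes the son with index $a^*$ of the phase that starts at this member, and then come the others. Some of these sons may be absent.

The $j$-th phase of level $h$ has the *clock* $(j)$. The clock of $\phi(a,j)$ is that of $\phi$ followed by $j$. The end of $\phi$ receives the clock of $\phi$, and at level $0$ so do the other paths that $\phi$ creates. An entry created by $\phi$ receives the clock of $\phi$ followed by $0$.

Independently of the keys, fix $B$ and a map from the possible clocks to $\{0,\dots,B-1\}$ that is strictly decreasing in the lexicographic order on clocks of each length. This defines $\lambda$ on the nontrivial members. Put $\lambda((s,s))=0$.

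**Lemma 2.** For every choice of keys the following hold.

(i) The construction is well defined and all members of $\mathcal U$ are cycle-free.

(ii) $\mathcal U$ is a ranked system and $H$ is on its spine.

(iii) Let $f$ be the induced functional on any simple graph containing $G_0$, and let $U$ be the longest prefix of $P$ in $\mathcal U$. Then $f(P)$ is determined by $P$, $U$, and the keys of the phases that are completed on $U$ or are inside such a phase.

**Proof.** (i) A non-root node $x$ of level $i$ is entered only when it is not exhausted, and then at most $r_{i+1}$ phases are run at it in the ray. From the start of one such phase to its end, ages change only at $x$ and in the subtree of one child. So, for $i\ge1$, at most $k_i/z_i+r_{i+1}\le b_i-k_i$ children are exhausted when a phase starts at $x$. The root is not exhausted when one of its phases starts. Hence $k_i$ children are always available.

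By (4), the age of $x$ never exceeds $2q_i$. A path enters $x$ at most $q_i$ times, since it enters at an age below $q_i$ and leaves at a higher age. Each entry uses one vertex of $V_x$, and each completed phase at $x$ uses at most two. This leaves at least $2q_i$ vertices, which suffices for a move, and for a run at level $0$. Every appended vertex is new to its path.

(ii) Let $\mathcal Z(\phi)$ be the set of paths created during the run of $\phi$, including the runs inside it, that are not prefixes of its end. The only path created during this run that can have a son created outside it is the end. So $\mathcal Z(\phi)$ is closed under taking sons. On the way from the start of $\phi$ to its end, each step takes the first among the sons created during the run. Therefore

$$\text{every member of $\mathcal Z(\phi)$ follows the end of $\phi$ and all its extensions.}\tag{5}$$

Each member that is not a prefix of $H$ lies in $\mathcal Z(\phi)$ for a phase $\phi$ of level $h$. So $H$ is on the spine.

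Let $X\ne X'$ be members with the same terminal in $V_x$. The rays of one phase go to different children, so a node and a clock determine at most one run or one entry. The paths to which a single run at $x$ gives its own clock have different terminals. Hence the clocks of $X$ and $X'$, which have equal length, are different.

Suppose that at the first difference $X$ has $j$ and $X'$ has $j'<j$. These numbers refer to the same ray, at $x$ or at an ancestor of $x$. Let $W_0$ be the first path of this ray and $W_1,W_2,\dots$ its successive ends. The path $X$ is created during the $j$-th run, so $W_{j'}\prec X$. Since $X$ is cycle-free, $X'$ is not a prefix of $W_{j'}$. In particular $j'\ne0$, for otherwise $X'=W_0$. Taking the $j'$-th phase of the ray, we get

$$X'\in\mathcal Z(\phi')\quad\text{for a phase $\phi'$ completed on $X$.}\tag{6}$$

By (5), $X\lhd X'$, and by the choice of labels, $\lambda(X)<\lambda(X')$. This proves (ii). It also shows that (6) holds for every rival $X'$ of $X$.

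(iii) Let $\mathcal Z$ be the union of the sets $\mathcal Z(\phi)$ over the phases completed on $U$. It is closed under sons, and it contains the rivals of $U$ by (6).

Let $X\in\mathcal Z(\phi)$ with $\phi$ completed on $U$, let $X'$ be a rival of $X$, and take $\phi'$ from (6). If $\phi'$ is completed on the start of $\phi$, it is completed on $U$, and $X'\in\mathcal Z$. Otherwise the end of $\phi'$ is created during the run of $\phi$, and hence so is $X'$. As $X'$ follows $X$, it follows the end of $\phi$ by (5). So $X'\in\mathcal Z(\phi)$. Thus Proposition 1(iii) applies to $\mathcal Z$.

Reading $U$ road by road, one can tell without any key which phases start and end on it, and hence all ages and clocks along it. A run is determined by its start and by the keys of its phase and of the phases inside. So the stated data determine the labelled prefixes of $U$ and the labelled set $\mathcal Z$. $\square$

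**Lemma 3.** With probability at least $255/256$, all $q_h$ phases of level $h$ are completed on $H$.

**Proof.** List the phases completed on $H$ in the order of their starts. Each is determined by the keys of the earlier ones, and none occurs twice. So the law of $H$ is unchanged if we give every node its own sequence of independent uniform keys, and let its successive phases on $H$ use successive terms.

In this model, the ages in the subtree of $x$ after a given number of phases at $x$ depend only on the sequences in that subtree. Call a node $x$ of level $i$ *weak* if, when phases are run at $x$ one after another, it becomes exhausted at an age below $q_i$. Let $p_i$ be the probability of this event. Different children of a node are weak independently.

We prove $p_i\le1/(16z_i)$ by induction. This gives the lemma, since $z_h\ge16$. Clearly $p_0=0$. Let $i\ge1$, and write $k,r,z$ for $k_i,r_i,z_i$. Run phases at $x$ until it is exhausted, which takes at most $q_i$ phases. Call a child *old* if its age is then at least $q_{i-1}$. An exhausted child is weak or old. So if $x$ is weak, it has at least $k/(2z)$ weak children or at least $k/(2z)$ old children.

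There are at most $2k$ children, and $p_{i-1}\le1/(8z)$. The number of weak children thus has mean and variance at most $k/(4z)$. By Chebyshev's inequality, it reaches $k/(2z)$ with probability at most $4z/k\le1/(32z)$.

Now fix a child. Given the past, a phase at $x$ either cannot select it, or selects it with probability $1/k$ and raises its age by a uniform element of $[r]$. The conditional means of these increments add up to at most
$$q_i\frac{r+1}{2k}=\Big(1-\frac2z\Big)\Big(1+\frac1r\Big)q_{i-1}\le\Big(1-\frac1z\Big)q_{i-1}.$$
The increments minus their conditional means are martingale differences. Their sum has variance at most $q_ir^2/k\le2rq_{i-1}$. By Chebyshev's inequality and (4), the child is old with probability at most
$$\frac{2rz^2}{q_{i-1}}\le\frac1{128z^2}.$$
By Markov's inequality, at least $k/(2z)$ children are old with probability at most $1/(32z)$. Adding the two estimates gives $p_i\le1/(16z)$. $\square$

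**Lemma 4.** Fix a simple graph containing $G_0$, and let $f$ be induced by random keys. An algorithm that solves GSSSP with probability at least $2/3$ makes at least $\kappa^2d^3/6$ evaluations in expectation.

**Proof.** We answer the evaluations by a simulator with limited access to the keys. It may *probe* a cell of a phase, and learns whether this cell is the key. After a successful probe the phase is *solved*, and the simulator is told the keys of all phases inside it. A phase is *exposed* if it is solved or is inside a solved phase. Only phases that are not exposed are probed.

To evaluate $P$, the simulator follows $P$ through $\mathcal U$ road by road. Let $W\in\mathcal U$ be the current prefix and $e$ the next road. From $W$ and $e$ alone it can tell which of three cases occurs.

1. $W+e$ is an entry, or the first step of a run at level $0$. Then $W+e\in\mathcal U$.
2. $W+e$ is the end of a certain phase $\phi$ if the key of $\phi$ is a certain cell, and is not a member otherwise. The simulator looks up the key if $\phi$ is exposed, and probes that cell if not.
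3. Neither applies. Then $W+e\notin\mathcal U$.

It stops at the longest prefix $U\in\mathcal U$. Every phase completed on the current prefix is exposed. So by Lemma 2(iii) the simulator can now return $f(P)$. Each evaluation causes at most one unsuccessful probe.

Over the whole execution, let $S_i$ be the number of solved phases of level $i$. Let $\Pi_i$ be the number of distinct pairs (phase of level $i$, cell) that are probed.

Fix a phase $\phi$, the coins of the algorithm, and all keys other than that of $\phi$. Until $\phi$ is exposed, its key affects the execution only through the probes of $\phi$. So the distinct cells probed in $\phi$ follow a fixed list, until the key is found or the list ends. Apply Proposition 2, average, and sum over the phases of level $i$. This gives
$$\mathbb E\,\Pi_i\ge\frac{k_ir_i+1}{2}\,\mathbb E\,S_i\qquad(0\le i\le h).\tag{7}$$

Suppose that the cell $(a,j)$ of a phase $\phi$ of level $i\ge1$ is probed. The current prefix is then the end of $\phi(a,j)$, so $\phi(a,j)$ is exposed. As $\phi$ is not exposed, $\phi(a,j)$ itself is solved. Hence
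$$S_{i-1}\ge\Pi_i\qquad(1\le i\le h).\tag{8}$$

By Proposition 1(ii), a successful execution evaluates $H$, and so solves all phases of level $h$ completed on $H$. Lemma 3 gives $\mathbb E\,S_h\ge(2/3-1/256)q_h\ge q_h/2$.

The number of evaluations is at least $\Pi_0-S_0$. By (7), (8) and (4), its expectation is at least
$$\frac{d^2-1}{2}\cdot\frac{q_h}{2}\prod_{i=1}^h\frac{k_ir_i}{2}=\frac{(d^2-1)\,d\,\kappa^2}{4}\prod_{i=1}^h\Big(1-\frac2{z_i}\Big)\ge\frac3{16}(d^2-1)\,d\,\kappa^2\ge\frac{\kappa^2d^3}{6}.\qquad\square$$

**Proof of Theorem 4.** A successful execution makes at least one evaluation, so we may assume that $n$ is large. Put
$$d=2^{36}+\Big\lfloor\frac{m}{2^{21}An}\Big\rfloor,\qquad y=\min\Big\{\frac n{Ad},\ \frac m{2Ad^2}\Big\}.$$
Then $d=\Theta(m/n)$ and $y=\Theta(n/d)$.

We check that $y\ge2^{20}$. The first term of the minimum is at least $2^{20}$, since $m<n^2$ and $n$ is large. The second is smaller only if $m/n<2d$. This forces $m/n\le2^{38}$, and then $y=\Theta(n)$.

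Choose $h$ maximal with $\prod_{i=1}^hz_i^5\le y$, and let $\mu=\lfloor y/\prod_{i=1}^hz_i^5\rfloor$. Then $1\le\mu<z_{h+1}^5$ and $y/2\le\kappa\le y$. By Lemma 1, $G_0$ has at most $n$ vertices and at most $m/2$ roads.

Add new vertices, each with a road from $s$, until there are $n$. This takes at most $n\le m/2$ roads. Then add arbitrary missing roads until there are $m$. By Lemma 2(ii) and Proposition 1(i), every choice of keys induces an OP functional with no non-positive cycle on this graph. By Lemma 4, for some choice the expected number of evaluations is at least
$$\kappa^2d^3/6=\Omega(n^2d)=\Omega(mn).\qquad\square$$

**Corollary 1.** For $2n\le m\le n(n-1)$, the worst-case number of evaluations needed to solve GSSSP is $\Theta(mn)$. This holds for deterministic and for bounded-error randomized algorithms, and for conservative OP as well as conservative SOP functionals.

**Proof.** Combine Theorems 1 and 4. $\square$

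## 6 Applications

**Example 1.** Let $w$ be road weights with no negative cycle, and let $f(P)$ be the total weight of $P$. An evaluation in PSA or ROA is one addition, followed by one comparison. So PSA solves the classical problem on a simple graph with at most $(n^3-n)/6$ relaxations, against Yen's bound $n^3/4$. ROA needs at most $m(n+3)/4$ in expectation, against $mn/3+m$ in [3].

**Example 2.** With $w$ as above and arbitrary real numbers $\beta(e)$, define
$$f(P+e)=\max\{\beta(e),\ f(P)+w(e)\}.$$
This functional is SOP. It is conservative, because going round a cycle adds at least the weight of the cycle. In general it is neither OP nor non-decreasing. So neither algorithm of [4] is guaranteed to apply, while Theorems 1 and 2 do.

Suppose that $\beta(e)$ is the distance from $s$ to the head of $e$ when $e$ is blocked, assumed finite. On cycle-free paths $f$ is then the risk of Example 3 in [4], and negative weights are now allowed. If $\beta=0$, then $f$ is the charge missing from an initially full battery that recovers energy on downhill roads.

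**Example 3.** Let the vertices be commodities. A road $e$ converts an amount $\xi$ of its tail into an amount $\psi_e(\xi)$ of its head. The map $\psi_e$ is non-decreasing and may include fees, limits and rounding. Assume that no cycle of conversions increases an amount. Start with a fixed amount at $s$, and let $f(P)$ be this amount minus the amount delivered by $P$. Then $f$ is conservative and SOP, although rounding may destroy OP. PSA finds one tree of conversions that is optimal for all commodities at once.

## 7 Concluding remarks

The results of this paper have three parts.

1. A shortest path arborescence can be computed for every conservative SOP functional. This class contains the inputs of both algorithms of [4], although EDA remains the faster method for non-decreasing functionals.

2. On simple graphs with $n$ vertices, the deterministic incremental complexity of GSSSP is exactly $(n^3-n)/6$. With randomization, $m(n+3)/4$ evaluations suffice on any graph.

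3. The order $mn$ in Cheng's theorem cannot be improved at any density, by any algorithm that sees $f$ through the values of paths. A faster algorithm must use further structure, such as additivity.

We have not determined the best constant for randomized algorithms, nor the best constant for deterministic algorithms when $m=o(n^2)$. It also remains open which natural classes of functionals, between the additive and the order-preserving ones, admit $o(mn)$ evaluations.
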